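# Targeted Cross-Validation with an Unknown Variance Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

When the noise level varies with the predictors, it is natural to compare regression procedures by their squared errors weighted by the inverse conditional variance. The targeted cross-validation (TCV) of Zhang, Ding and Yang does this consistently when the variance function is known. We determine how far that assumption can be removed. With Gaussian errors, a simple modification of the TCV selects the better procedure without estimating the variance function, which may be arbitrarily rough.

Suppose that the standardized losses have order $q$ and relative gap $c$, and that the noise level is known only up to a factor $\kappa\ge2$. No rule is consistent if $c$ is below a constant multiple of $q^2$, whatever the sample size. Above a larger multiple, the necessary and sufficient test size is the known-variance one multiplied by $\kappa\sqrt{\log(1+1/(c\kappa^2))}$. This factor has order $\sqrt{\log(1/c)}$ for fixed $\kappa$ and equals $c^{-1/2}$ for $\kappa=\infty$. For fixed $\kappa$ and uniformly accurate fits, we also find the exact limit of the minimax selection error. Its constant is given by a complete elliptic integral.

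## 1 Introduction

Cross-validation (CV) is the usual way to choose among regression procedures. Its selection consistency was studied by Shao (1993) for linear models, and by Yang (2007) and Zhang and Yang (2015) for general procedures. Zhang, Ding and Yang (2023) extended the theory to weighted $L_2$ losses and triangular arrays. One of their three motivating weights is the inverse conditional variance (their Example 2). Unlike the other two, it is a feature of the data-generating process, and they assume it known.

Several lines of work concern unknown variances. In linear regression with a fixed data-generating process, estimated weights are asymptotically as good as the true ones (Carroll, 1982; Robinson, 1987). In a triangular array, however, the variance function need not be estimable. With one unrestricted variance per observation, most work concerns a common mean (Chierichetti et al., 2014; Han, Shetty and Shkrob, 2026). There the variances affect the precision but not the target, whereas here they determine which candidate is better. Scale-free forecast comparisons include geometric means of errors (Fildes, 1992) and scoring rules for forecasts that supply their own scale (Bolin and Wallin, 2023). Recent lower bounds for algorithm comparison and CV (Luo and Barber, 2024; Nachum, Urbanke and Weinberger, 2026) treat known losses. We know of no earlier selection guarantee or lower bound for a variance weight that cannot be estimated.

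In this work, we give a rule that needs no variance estimate, and we prove that no rule needs a test set of smaller order. The lower bounds hold even if the design distribution is known and the candidates are fully understood. Ignorance of the variance costs only a constant factor when the relative gap between the candidates is fixed. For close competitors the cost is unbounded.

Our proofs use several existing ideas. Hiding a nuisance function on a fine random partition is standard in functional estimation (Robins et al., 2009; Balakrishnan, Kennedy and Wasserman, 2023). Frequency cutoffs and Hermite expansions give a $\sqrt{\log n}$ factor in density estimation for normal location mixtures (Kim, 2014). One of our constructions uses extrapolation weights, as in the kernels of Schucany and Sommers (1977). The other uses the equilibrium measure behind Zolotarev's rational approximation problem (see Beckermann and Townsend, 2017). That one extremal function yields both bounds reflects the duality of Donoho and Liu (1991).

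Section 2 states the problem, and Section 3 examines what the residuals reveal about the weight. Section 4 gives the method and the main results, and Section 5 concludes. Sections 6–9 contain the proofs.

## 2 Problem

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f(X)+\sigma(X)Z,\qquad 1/\kappa\le\sigma(X)\le1,$$
and $Z\sim N(0,1)$ is independent of $X$. The functions $f$ and $\sigma$ are unknown and only assumed measurable. The number $\kappa\in(1,\infty]$ is known, and $\kappa=\infty$ means $0<\sigma\le1$. A known envelope $\bar\sigma(x)/\kappa\le\sigma(x)\le\bar\sigma(x)$ reduces to this case on dividing the responses and the fits by $\bar\sigma$. Thus $\kappa$ may also describe the quality of a pilot estimate.

Let $V$ be a known weight with $0\le V\le S$ and $EV(X)=1$, such as the normalized indicator of a region. Write $\|h\|_r=(E[V(X)|h(X)|^r])^{1/r}$. The target weight is $W\propto V/\sigma^2$. For fitted functions $f_1,f_2$, define
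$$e_j=(f-f_j)/\sigma,\qquad L_j=\|e_j\|_2^2 .$$
Up to a common factor, $L_j$ is the squared $W$-weighted loss of $f_j$. We fix a constant $M\ge4$. Everything else may depend on $n$.

**Definition 1 ($(c,q)$-better).** Let $\{g,b\}=\{1,2\}$, $0<c\le1$ and $q>0$. We call $f_g$ $(c,q)$-better than $f_b$ if
$$\|e_b\|_2\ge(1+c)\|e_g\|_2,\qquad \|e_b\|_2\ge q,\qquad \max_j\|e_j\|_4\le Mq .$$

For bounded $\kappa$, these are the separation, rate and moment conditions of Zhang, Ding and Yang (2023), specialized to an exact rate $q$ and a bounded $L_4$ to $L_2$ ratio.

**Definition 2 (Minimax selection error).** A rule receives $n$ observations, the functions $V,f_1,f_2$ and the constants above. It returns an index $\hat j$, possibly at random. We denote by $\mathcal R_n$ the infimum over rules of the supremum of $P(\hat j\ne g)$. The supremum runs over all $(P_X,V,f,\sigma,f_1,f_2)$ in which some $f_g$ is $(c,q)$-better than the other function.

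For the upper bounds, $f_1$ and $f_2$ come from arbitrary procedures trained on $n_1$ observations, and the rule uses the remaining $n_2=n-n_1$. For the lower bounds, $X$ is uniform on $[0,1]$ and the candidates are the constants $\pm q$. Their ranking is the same at every training size, so the lower bounds apply to every way of using the $n$ observations.

## 3 What the Residuals Reveal about the Weight

Section 3.1 shows that some assumption on the errors is needed. Section 3.2 illustrates why estimating the weight is not enough.

### 3.1 The role of the error shape

With a known weight, the TCV needs only two conditional moments of the errors. This is no longer sufficient.

**Proposition 1 (Moment conditions do not suffice).** *Replace the Gaussian assumption by $E(Y\mid X)=f(X)$ and $\operatorname{Var}(Y\mid X)=\sigma^2(X)$. For $\kappa=3$, $c=1$ and $q\le1/4$, the minimax selection error is $1/2$ for every $n$.*

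In this construction the shape of the error distribution changes with $x$. Proposition 2 below shows that a smooth symmetric shape common to all $x$ can suffice, even if it is unknown.

### 3.2 An example where estimated weights fail

Let $V\equiv1$, $f_1=q$ and $f_2=-q$. Cut $[0,1]$ into far more than $n$ equal cells. On each cell, a fair coin sets $(f,\sigma)$ to $(q/2,1/2)$ or $(-q,1)$. Then $L_1\approx5q^2/2$ and $L_2\approx9q^2/2$, so $f_1$ is better.

Ordinary CV prefers $f_2$, because $Ef(X)\approx-q/4$. A weight learned from the training set is independent of the coins of the unvisited cells. On those cells, which cover almost all of $[0,1]$, it also favors $f_2$ on average. Nevertheless, the rule below selects $f_1$ consistently whenever $q\to0$ and $n_2q^2\to\infty$.

## 4 Method and Main Results

Section 4.1 defines the rule, and Section 4.2 gives matching upper and lower bounds. Section 4.3 gives the exact constant. Section 4.4 treats other error distributions and multiple splittings.

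### 4.1 Self-weighted TCV

Put $\Delta=f_1-f_2$ and $R=Y-\{f_1(X)+f_2(X)\}/2$. With known $\sigma$, the TCV selects $f_1$ when the test-set sum of $V\Delta R/\sigma^2$ is positive. We replace $R/\sigma^2$ by $\psi_T(R)$, where
$$\psi_T(r)=\frac{1-\cos(Tr)}{r}=\int_0^T\sin(\omega r)\,d\omega .$$
The reason is the identity $E\psi_T'(\sigma Z)=(1-e^{-\sigma^2T^2/2})/\sigma^2$. On average, $\psi_T$ responds to a small shift with slope close to $1/\sigma^2$, simultaneously for all $\sigma\gg1/T$.

Define
$$\Lambda=\kappa\sqrt{\log\Bigl(1+\frac1{c\kappa^2}\Bigr)},\qquad \Lambda=c^{-1/2}\ \text{ if }\kappa=\infty,$$
and set $T_0=8M^2\Lambda$ and $T(x)=T_0\sqrt{1+q^2/\Delta^2(x)}$. The *self-weighted TCV* selects $f_1$ if
$$\sum_{i=n_1+1}^nV(X_i)\,\Delta(X_i)\,\psi_{T(X_i)}(R_i)>0,\tag{1}$$
and $f_2$ otherwise. Terms with $\Delta(X_i)=0$ are taken to be zero.

### 4.2 The main theorems

**Condition 1 (A better candidate).** There is a nonrandom index $g=g_n$ such that, with probability tending to one, the fit $f_g$ at training size $n_1$ is $(c,q)$-better than the other fit.

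A rule is consistent if it selects $g_n$ with probability tending to one.

**Theorem 1 (Consistency without the variance function).** *Under Condition 1, the self-weighted TCV is consistent if*

***(i)*** $c\ge6M^4q^2$,

***(ii)*** $n_2(cq)^2/(S\Lambda)\to\infty$.

*More precisely, under (i), its conditional error probability given any training set for which $f_g$ is $(c,q)$-better is at most $4000M^4S\Lambda/(n_2c^2q^2)$.*

**Theorem 2 (Lower bounds for all rules).** *Let $\kappa\in[2,\infty]$, $S\ge1$, $q\le1/2$ and $c\le1/12$. For every $n$,*

***(i)*** *if $c\le q^2/5$, then $\mathcal R_n=1/2$;*

***(ii)*** $\mathcal R_n\ge\frac14\exp\{-500\,n(cq)^2/(S\Lambda)\}$.

Requirement (i) of Theorem 1 is therefore necessary up to its constant. Requirement (ii) is necessary whenever the test set is a nonvanishing fraction of the sample. When $nq^2/S\to\infty$ and $q\to0$, the smallest relative gap that can be resolved has the following order.

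| Information on $\sigma$ | Order of the smallest resolvable $c$ |
|---|---|
| Known | $(nq^2/S)^{-1/2}$ |
| Known up to a fixed factor $\kappa\ge2$ | $q^2+(nq^2/S)^{-1/2}\log^{1/4}(nq^2/S)$ |
| Only an upper bound | $q^2+(nq^2/S)^{-2/5}$ |

For illustration, take $S=1$ and the rates $c\asymp n_1^{-1/3}$ and $q^2\asymp n_1^{-3/4}$ from Section 4.3 of Zhang, Ding and Yang (2023). Their requirement $n_2\gg n_1^{17/12}$ becomes $n_2\gg n_1^{17/12}\sqrt{\log n_1}$ for fixed $\kappa$, and $n_2\gg n_1^{19/12}$ for $\kappa=\infty$.

For finite $\kappa$, one may instead use the constant cutoff $T=\kappa\sqrt{2\log n_2}$, which involves neither $c$ nor $q$. The rule is then consistent under (i) and (ii) with $\Lambda$ replaced by $\kappa\sqrt{\log n_2}$. This is optimal in order when $\kappa$ is fixed and $c$ decays polynomially.

### 4.3 The exact cost of an unknown variance

For fixed $\kappa\in(1,\infty)$, put
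$$k=\frac1{2\kappa^2-1},\qquad \mathbf K=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-k^2x^2)}},\qquad \Lambda_*=\sqrt{\frac{\pi\log(1/c)}{2k\mathbf K}} .$$
Let $\mathcal R_n^\circ$ be the minimax selection error under the additional restriction $\sup_{x,j}|e_j(x)|\le\log^{-1/2}(1/c)$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3 (Exact minimax selection error).** *Suppose that $c\to0$, $q^2\log^2(1/c)\le c$, and $n(cq)^2/(S\Lambda_*)\to\zeta^2$ with $0<\zeta<\infty$. Then*
$$\mathcal R_n^\circ\to\Phi(-\zeta/2).$$
*If the rule is told $\sigma$, the same statement holds with $\Lambda_*$ replaced by $1$.*

Thus, to reach the same error probability, a rule that does not know $\sigma$ needs asymptotically $\Lambda_*$ times as many observations. For $\kappa=2$, we have $\Lambda_*\approx2.64\sqrt{\log(1/c)}$. The coefficient of $\sqrt{\log(1/c)}$ behaves like $\sqrt2\,\kappa$ as $\kappa\to\infty$, and like $\sqrt{\pi/\log(1/(\kappa-1))}$ as $\kappa\downarrow1$. Improving an already good pilot estimate therefore helps only slowly.

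### 4.4 Other error distributions and multiple data splittings

The bound for $\kappa=\infty$ needs neither normality nor an upper bound on $\sigma$.

**Proposition 2 (An unknown common error shape).** *Let $Z$ have a fixed symmetric distribution with unit variance, whose characteristic function $\varphi$ satisfies*
$$a_1=\int_0^\infty v\varphi(v)\,dv>0,\qquad a_3=\int_0^\infty v^3|\varphi(v)|\,dv<\infty .$$
*Let $\sigma>0$ be arbitrary, and use (1) with $T(x)=A_nq/(\sqrt c\,|\Delta(x)|)$, where $A_n\to\infty$ arbitrarily slowly. Under Condition 1, the rule is consistent if $c/q^2\to\infty$ and $n_2c^{5/2}q^2/(SA_n)\to\infty$.*

The same rule thus covers normal, logistic and finite-variance Student errors.

**Corollary 1 (Multiple splittings).** *Under the conditions of Theorem 1 or Proposition 2, the majority vote over any number of splittings of the given sizes, chosen independently of the data, is consistent.*

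## 5 Concluding Remarks

The variance weight of the TCV need not be known or even estimable. Not knowing it has two effects. Relative gaps below the order $q^2$ become unidentifiable, and larger gaps require a test set inflated by the factor $\Lambda$.

The lower bounds use rough functions $f$ and $\sigma$, as the TCV framework permits, and smoothness may reduce both effects. Two questions are not settled here. One is whether a cutoff free of $c$ and $q$ attains $\Lambda$ for unbounded $\kappa$. The other is whether the constant in Theorem 3 persists without the uniform bound on the errors of the fits.

## 6 Proof of Theorem 1

Condition on the training set. Put $\mu=f-(f_1+f_2)/2$, $d=\mu/\sigma$ and $u=\Delta/\sigma$. Then $R=\mu+\sigma Z$, $d=(e_1+e_2)/2$ and $u=e_2-e_1$. Hence $\|d\|_4\le Mq$ and $\|u\|_4\le2Mq$. The quantity $\Gamma=E[Vud]=(L_2-L_1)/2$ is positive exactly when $g=1$, and
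$$|\Gamma|\ge\tfrac12L_b\{1-(1+c)^{-2}\}\ge\tfrac38cq^2 .\tag{2}$$

The integral form of $\psi_T$ gives
$$\sigma E[\psi_T(R)\mid X]=\int_0^{\sigma T}\sin(vd)\,e^{-v^2/2}\,dv=d\,(1-e^{-\sigma^2T^2/2})+r,\qquad|r|\le|d|^3/3,\tag{3}$$
where we used $|\sin x-x|\le|x|^3/6$. Also, $\int\psi_T^2=\pi T$, and the conditional density of $R$ is at most $1/(\sigma\sqrt{2\pi})$. Therefore
$$\sigma^2E[\psi_T^2(R)\mid X]\le\sqrt{\pi/2}\;\sigma T .\tag{4}$$

Let $\xi$ be one summand of (1). By (3),
$$|E\xi-\Gamma|\le E\bigl[V|ud|e^{-\sigma^2T^2/2}\bigr]+\tfrac13E\bigl[V|u||d|^3\bigr].\tag{5}$$
By Hölder's inequality and (i), the second term is at most $\frac23M^4q^4\le cq^2/8$.

For the first term, $\sigma^2T^2\ge T_0^2/\kappa^2+T_0^2q^2/u^2$. Since $e^{-x/2}\le1/x$,
$$e^{-\sigma^2T^2/2}\le\frac{e^{-T_0^2/(2\kappa^2)}}{T_0^2}\cdot\frac{u^2}{q^2}\le\frac{c}{64M^4}\cdot\frac{u^2}{q^2}.$$
The last step is an equality for $\kappa=\infty$. For finite $\kappa$, put $y=1/(c\kappa^2)$. The step then follows from $e^{-T_0^2/(2\kappa^2)}\le1/(1+y)$ and $(1+y)\log(1+y)\ge y$. As $E[V|u|^3|d|]\le8M^4q^4$, the first term of (5) is also at most $cq^2/8$. By (2), $E\xi$ has the sign of $\Gamma$ and $|E\xi|\ge cq^2/8$.

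Finally, $\sigma T\le T_0(1+q/|u|)$, so (4) gives
$$E\xi^2\le S\sqrt{\pi/2}\;T_0\bigl(\|u\|_2^2+q\|u\|_1\bigr)\le61M^4S\Lambda q^2 .$$
Chebyshev's inequality gives the stated bound, and Condition 1 gives consistency. ∎

For the constant cutoff $T=\kappa\sqrt{2\log n_2}$, the first term of (5) is at most $2M^2q^2/n_2$. This is $o(cq^2)$, because the modified requirement (ii) forces $n_2c\to\infty$. Since $E\xi^2=O(STq^2)$, the claim made in Section 4.2 follows.

## 7 Proof of Theorem 2

### 7.1 Reduction to two mixtures

Take $X$ uniform on $[0,1]$, $V=S\,\mathbb 1_{[0,1/S]}$, $f_1=q$ and $f_2=-q$. For $X>1/S$, let $Y\sim N(0,1)$.

A *type* is a permitted conditional distribution of $Y$. We write $\mu$ and $t$ for its mean and variance. Let $G_+$ be a distribution on types, and let $G_-$ be its image under $Y\mapsto-Y$. Let $Q_\pm$ be the law of $(X,Y)$ when, for $X\le1/S$, the response is drawn from the $G_\pm$-mixture. With expectations under $G_+$, put
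$$\ell_1=E\frac{(\mu-q)^2}{t},\qquad \ell_2=E\frac{(\mu+q)^2}{t}.$$

**Lemma 1.** *Suppose that $\ell_2>(1+c)^2\ell_1$, $\ell_2>q^2$ and $E[(\mu\pm q)^4/t^2]<M^4q^4$. Then every rule has worst-case error at least $\frac12\int\min(dQ_+^n,dQ_-^n)$.*

*Proof.* Cut $[0,1/S]$ into $N$ equal cells. Choose a uniform sign, and give the cells independent types from the corresponding $G_\pm$. Let $N\to\infty$ with $n$ fixed. By the law of large numbers, with prior probability tending to one, $f_1$ is $(c,q)$-better under $+$ and $f_2$ is $(c,q)$-better under $-$.

Two observations share a cell with probability at most $n^2/N$. Hence, given the sign, the law of the sample is within $n^2/N$ of $Q_\pm^n$ in total variation. The worst-case error is therefore at least the Bayes error for testing $Q_+^n$ against $Q_-^n$, minus a term that vanishes as $N\to\infty$. ∎

**Proof of (i).** With probability $1/2$, take $t=1-q^2$ and $\mu\sim N(q,q^2)$. Otherwise take $t=1$ and $\mu=-q$. The mixture of these normal types is $\frac12N(q,1)+\frac12N(-q,1)$, so $Q_+=Q_-$. Moreover,
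$$\ell_2-\ell_1=4qE(\mu/t)>2q^4,\qquad 2q^2<\ell_1<3q^2 .$$
Thus $\ell_2/\ell_1>1+2q^2/3>(1+c)^2$. Both fourth moments are below $39q^4$. Lemma 1 gives $\mathcal R_n\ge1/2$, and a coin flip attains this value. ∎

### 7.2 A family of hard mixtures

Let $\phi_t$ be the $N(0,t)$ density, and define $\rho_m$ by $(1-z)^{-3/2}=\sum_{m\ge0}\rho_mz^m$. Then
$$\rho_m=\prod_{i=1}^m\frac{2i+1}{2i},\qquad1\le\rho_m\le\sqrt{2m+1},\qquad\rho_m\sim2\sqrt{m/\pi}.$$
For $t,t'\in(0,1]$, a Gaussian integral gives
$$\int\frac{\phi_t'\,\phi_{t'}'}{\phi_1}=(t+t'-tt')^{-3/2}=\sum_m\rho_m(1-t)^m(1-t')^m .\tag{6}$$

Given finitely many positive nodes $t_j\in[\kappa^{-2},1]$ and real numbers $\lambda_j$, put
$$w_m=\sum_j\lambda_j(1-t_j)^m,\qquad\Omega=\sum_mw_m=\sum_j\frac{\lambda_j}{t_j},\qquad D=\sum_j\frac{|\lambda_j|}{t_j^2}.$$

**Lemma 2.** *Suppose that $\Omega>0$, and let $\gamma>0$ and $0<\delta\le1$ satisfy*
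$$\beta:=\frac{\gamma D}{\delta^2\Omega}\le\frac12,\qquad4\gamma\ge(2c+c^2)(1+\delta^2)(1+\beta).$$
*Then some $G_+$ on normal types with $|\mu|\le q$ satisfies the hypotheses of Lemma 1 and has the following property. Writing $dQ_\pm=(1\pm s)\,d\bar Q$ with $\bar Q=(Q_++Q_-)/2$, we have $|s|\le\delta$ and*
$$\chi:=\int s^2\,d\bar Q\le\frac{\gamma^2q^2}{S(1-\beta)}\cdot\frac{\sum_m\rho_mw_m^2}{\Omega^2}.\tag{7}$$

*Proof.* Put $a=\delta q$ and $\pi_j=\gamma|\lambda_j|/(\delta^2\Omega)$, so that $\sum\pi_j\le\sum\pi_j/t_j^2=\beta$. With probability $\pi_j$, take $t=t_j$ and let $\mu=\pm a\operatorname{sgn}\lambda_j$ with probabilities $(1\pm\delta)/2$. With the remaining probability, take $t=1$ and $\mu=U$, where $U$ is uniform on $[-a,a]$.

Then $E(\mu/t)=\gamma q$ and $1\le Et^{-1}\le Et^{-2}\le1+\beta$. Hence
$$\ell_2-\ell_1=4\gamma q^2,\qquad q^2\le(\ell_1+\ell_2)/2\le(1+\delta^2)(1+\beta)q^2 .$$
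Both fourth moments are at most $24q^4$. This verifies the hypotheses of Lemma 1.

Let $p_\pm$ be the two mixture densities. Comparing them component by component gives $|p_+-p_-|\le\delta(p_++p_-)$. With $h=\sum_j\lambda_j\phi_{t_j}$,
$$\frac{p_+(y)-p_-(y)}2=\frac{\gamma}{\delta\Omega}\cdot\frac{h(y-a)-h(y+a)}2=-\frac{\gamma q}{\Omega}\,Eh'(y-U),$$
$$\frac{p_+(y)+p_-(y)}2\ge(1-\beta)\,E\phi_1(y-U).$$
By the Cauchy–Schwarz inequality,
$$\frac{\{Eh'(y-U)\}^2}{E\phi_1(y-U)}\le E\,\frac{h'(y-U)^2}{\phi_1(y-U)} .$$
By (6), the right side integrates over $y$ to $\sum_m\rho_mw_m^2$. Since $s=0$ for $X>1/S$, we obtain (7). ∎

### 7.3 Proof of (ii)

For distinct nodes $t_0,\dots,t_J$, take the extrapolation weights
$$\lambda_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.$$
Let $\mathcal N$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with success probabilities $t_0,\dots,t_J$. We claim that $w_m=P(\mathcal N>m)$. This is immediate for one node. For several nodes, all less than 1, it follows from the partial fraction expansion
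$$\sum_mP(\mathcal N>m)z^m=\frac1{1-z}\Bigl(1-\prod_j\frac{t_jz}{1-(1-t_j)z}\Bigr)=\sum_j\frac{\lambda_j}{1-(1-t_j)z}.$$
Consequently $\Omega=E\mathcal N=\sum_j1/t_j\ge1$ and $E\mathcal N^2\le2\Omega^2$. Since $0\le w_m\le1$,
$$\sum_m\rho_mw_m^2\le E\sum_{m<\mathcal N}\sqrt{2m+1}\le E\mathcal N^{3/2}\le2\Omega^{3/2}.\tag{8}$$

We now choose the nodes so that
$$cD/\Omega\le1/6,\qquad\Omega\ge\Lambda^2/12 .\tag{9}$$
Put $y=1/(c\kappa^2)$.

*Case $y\le12$.* Take the single node $t_0=12c\in[\kappa^{-2},1]$. Then $D/\Omega=\Omega=1/(12c)$, and (9) follows from $\Lambda^2\le1/c$.

*Case $y>12$.* Take $J=\lfloor\log(y/12)/\log(4e)\rfloor$ and $t_j=\kappa^{-2}(1+j/J)$, with $t_0=\kappa^{-2}$ if $J=0$. All nodes are at most $1/2$, and
$$\sum_j|\lambda_j|\le\sum_j\frac{(2J)^J}{j!\,(J-j)!}\le(4e)^J\le\frac y{12}.$$
Thus $D\le\kappa^4y/12$, while $\Omega\ge(J+1)\kappa^2/2$. This gives the first part of (9). The second follows from
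$$\log(1+y)\le\log13+\log(y/12)\le5(J+1).$$

By (9), Lemma 2 applies with $\delta=1$ and $\gamma=3c$. By (7)–(9),
$$\chi\le\frac{36c^2q^2}{S\sqrt\Omega}\le\min\Bigl\{\frac1{16},\ \frac{125c^2q^2}{S\Lambda}\Bigr\}.$$
The Hellinger affinity of $Q_+$ and $Q_-$ is $\int\sqrt{1-s^2}\,d\bar Q\ge1-\chi$. Lemma 1 and the inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ now give
$$\mathcal R_n\ge\tfrac14(1-\chi)^{2n}\ge\tfrac14e^{-4n\chi}.\qquad∎$$

## 8 Proof of Theorem 3

Put $\alpha=2k\mathbf K$, so that $\Lambda_*^2=\pi\log(1/c)/\alpha$. Constants in this section may depend on $\kappa$ and $M$. One sequence supplies both the hard mixtures and the optimal rule.

### 8.1 An extremal sequence

**Lemma 3.** *For each large integer $H$, there are finitely many $t_j\in(\kappa^{-2},1)$ and real $\lambda_j$ such that $F_m=F_m^{(H)}=\sum_j\lambda_j(1-t_j)^m$ has the following properties as $H\to\infty$.*

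(a) $\sum_j|\lambda_j|\le e^{\alpha H+o(H)}$.

(b) $\bigl|1-t\sum_mF_m(1-t)^m\bigr|\le e^{-\alpha H+o(H)}$, *uniformly in* $t\in[\kappa^{-2},1]$.

(c) $\sum_mF_m=H+O(1)$ *and* $\sum_m(F_m-\mathbb 1\{m<H\})^2=O(H^{1/3})$.

(d) $\sum_m\rho_m(F_m-\mathbb 1\{m<H\})^2=O(H^{5/6})$.

*Proof. Step 1: a constant potential.* Let $\nu$ be the probability measure on $[k,1]$ with density $1/\{\mathbf K'\sqrt{(\tau^2-k^2)(1-\tau^2)}\}$, where $\mathbf K'$ is the normalizing constant. Define
$$\mathcal G(x,\tau)=\log\frac{x+\tau}{|x-\tau|}\ge0,\qquad\mathcal U(x)=\int\mathcal G(x,\tau)\,d\nu(\tau).$$
The density lies in $L_{3/2}$. By Hölder's inequality, $\mathcal U$ is continuous and $\int\mathcal G(x,\tau)^2d\nu(\tau)$ is bounded for $x\in[0,1]$. Substituting $y=\tau^2$ gives
$$\mathcal U'(x)=\frac1{\mathbf K'}\,\mathrm{p.v.}\!\int_{k^2}^1\frac{dy}{(y-x^2)\sqrt{(y-k^2)(1-y)}} .$$
This is the classical Hilbert transform of the arcsine density. It equals $\pi/\{\mathbf K'\sqrt{(k^2-x^2)(1-x^2)}\}$ on $[0,k)$ and vanishes on $(k,1)$. Since $\mathcal U(0)=0$,
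$$\mathcal U\equiv v_0:=\frac{\pi\mathbf K}{\mathbf K'}\ \text{ on }[k,1],\qquad\int\frac{d\nu}\tau=\frac{\mathcal U'(0)}2=\frac\pi{2k\mathbf K'}.$$

*Step 2: discretization.* Let $N=\lfloor2k\mathbf K'H/\pi\rfloor$, and let $\tau_1<\dots<\tau_N$ cut $[k,1]$ into $N+1$ cells of equal $\nu$-mass. Then $Nv_0=\alpha H+O(1)$. By monotonicity of $1/\tau$, we also have $\sum_j1/\tau_j=H+O(1)$.

The function $\mathcal G(x,\cdot)$ increases toward $x$ from either side. For $x=\tau_j$, compare each other node with its adjacent cell on the side facing $\tau_j$. These cells are distinct, so
$$\sum_{i\ne j}\mathcal G(\tau_j,\tau_i)\le(N+1)v_0=\alpha H+O(1).\tag{10}$$
For any $x\in[k,1]$, discard one cell containing $x$. By the Cauchy–Schwarz inequality, this cell contributes $O(N^{-1/2})$ to $\mathcal U(x)$. Comparing each remaining cell with its endpoint nearest to $x$ gives
$$\sum_j\mathcal G(x,\tau_j)\ge\alpha H-O(\sqrt H).\tag{11}$$

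*Step 3: a Blaschke product.* Put $z_j=(1-\tau_j)/(1+\tau_j)$ and $t_j=1-z_j$, and define
$$B(z)=\prod_j\frac{z-z_j}{1-z_jz},\qquad F(z)=\frac{1-B(z)}{1-z}.$$
The map $x=(1-z)/(1+z)$ sends $[0,1-\kappa^{-2}]$ onto $[k,1]$, and the $j$th factor of $B$ has modulus $e^{-\mathcal G(x,\tau_j)}$ there. Since $B(1)=1$ and $F(\infty)=0$, partial fractions give
$$F(z)=\sum_j\frac{\lambda_j}{1-z_jz}=\sum_mF_mz^m,\qquad\lambda_j=(1+z_j)\prod_{i\ne j}\frac{1-z_iz_j}{z_j-z_i}.$$
Now (10) gives (a). Since $1-tF(1-t)=B(1-t)$, (11) gives (b). Also,
$$\sum_mF_m=B'(1)=\sum_j1/\tau_j=H+O(1).$$

On the unit circle, write $B(e^{i\theta})=e^{i\Theta(\theta)}$. The phase $\Theta$ is odd and $\Theta'(0)=H+O(1)$. Moreover $\Theta'''=O(H)$ uniformly, because the zeros stay a fixed distance from the circle. Hence
$$|B(e^{i\theta})-e^{iH\theta}|\le\min\{2,\ C|\theta|+CH|\theta|^3\}.$$
By Parseval's identity, with the integral split at $|\theta|=H^{-1/3}$,
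$$\sum_m(F_m-\mathbb 1\{m<H\})^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{|B(e^{i\theta})-e^{iH\theta}|^2}{|1-e^{i\theta}|^2}\,d\theta=O(H^{1/3}).$$
This proves (c).

By (a), $|F_m|\le e^{2\alpha H}(1-\kappa^{-2})^m$ for large $H$. For a large constant $A$, the terms with $m\ge AH$ therefore contribute $O(1)$ to (d). The other terms have $\rho_m=O(\sqrt H)$, so (d) follows from (c). ∎

### 8.2 The lower bound

Fix $\epsilon\in(0,1)$ and a positive integer $J$. Let $\eta(x)=(i/J)^{-1/2}$ on $[(i-1)/J,i/J)$ for $1\le i\le J$, and let $\eta(x)=0$ for $x\ge1$. Write $\eta(x)=\sum_{i=1}^J\eta_i\mathbb 1\{x<i/J\}$ and $I_J=\int_0^1\eta$. Then $\sqrt x\,\eta(x)\le1$, and $I_J\to2$ as $J\to\infty$.

Let $H$ be a multiple of $J$ with $H\sim(1-\epsilon)\log(1/c)/\alpha$, and put $w_m=\sum_i\eta_iF_m^{(iH/J)}$. This sequence has the form required in Lemma 2. By Lemma 3,
$$D\le c^{-(1-\epsilon)+o(1)},\qquad\Omega\sim HI_J,$$
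$$\sum_m\rho_mw_m^2\sim\frac{2H^{3/2}}{\sqrt\pi}\int_0^1\sqrt x\,\eta^2(x)\,dx\le\frac{2H^{3/2}I_J}{\sqrt\pi}.$$

Take $\gamma=(1+\epsilon)c/2$ and $\delta=1/\log(1/c)$. Then $\beta\to0$, and Lemma 2 applies for large $n$. The resulting models have $|e_j|\le2\kappa q$, so they eventually satisfy the restriction defining $\mathcal R_n^\circ$. By (7),
$$\limsup n\chi\le\frac{\zeta^2}4\cdot\frac{2(1+\epsilon)^2}{I_J\sqrt{1-\epsilon}} .\tag{12}$$

The log-likelihood ratio of $Q_+^n$ to $Q_-^n$ is a sum of $n$ copies of $\log\{(1+s)/(1-s)\}$. Here $|s|\le\delta\to0$, and $s$ is symmetrically distributed under $\bar Q$. Under $Q_\pm$, each term thus has mean $\pm(2+o(1))\chi$ and variance $(4+o(1))\chi$.

Along any subsequence with $n\chi\to v$, the sum converges in law to $N(\pm2v,4v)$, and the Bayes error tends to $\Phi(-\sqrt v)$. We apply Lemma 1 and (12), and then let $J\to\infty$ and $\epsilon\to0$. This yields $\liminf\mathcal R_n^\circ\ge\Phi(-\zeta/2)$.

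### 8.3 The upper bound

*The rule.* Fix $\epsilon>0$, and put $H=\lceil(1+\epsilon)\log(1/c)/\alpha\rceil$ and $T=\sqrt{2H}$. We add a small polynomial to $\psi_T$.

Let $\|\cdot\|_\phi$ be the $L_2$ norm under $N(0,1)$. With the probabilists' Hermite polynomials, set $P_m=(-1)^m\mathrm{He}_{2m+1}/(2m+1)!!$. The $P_m$ are odd and orthogonal. The identities $\mathrm{He}_{2m+1}'=(2m+1)\mathrm{He}_{2m}$ and $E\,\mathrm{He}_{2m}(\sqrt tZ)=(2m-1)!!\,(t-1)^m$ show that
$$\|P_m\|_\phi^2=1/\rho_m,\qquad EP_m'(\sqrt t\,Z)=(1-t)^m .$$

Let $\Pi$ be Poisson with mean $H$, and put $\Pi_m=P(\Pi>m)$. Then $\sum_m\Pi_m(1-t)^m=(1-e^{-Ht})/t$. For a large constant $A$, define
$$p=\sum_{m<AH}(F_m-\Pi_m)P_m,\qquad\psi=\psi_T+p .$$
The rule selects $f_1$ if $\sum_{i\le n}V(X_i)\Delta(X_i)\psi(R_i)>0$. We analyze it along an arbitrary sequence of admissible models, in the notation of Section 6 and with $t=\sigma^2$.

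*The polynomial is small.* We have $\sum_m(\Pi_m-\mathbb 1\{m<H\})^2/\rho_m=O(1)$. Indeed, each term with $m<H/2$ is $O(H^{-2})$ by Chebyshev's inequality. The other terms total at most $CH^{-1/2}E|\Pi-H|=O(1)$. Together with Lemma 3(c), this gives $\|p\|_\phi^2=O(H^{1/3})$.

A polynomial $h$ of degree at most $r$ satisfies $\|h'\|_\phi\le\sqrt r\,\|h\|_\phi$, as its Hermite expansion shows. Taylor's formula and $\phi_t\le\kappa\phi_1$ then give
$$Eh^2(\mu+\sigma Z)\le\kappa\,e^{2|\mu|\sqrt r}\|h\|_\phi^2 .\tag{13}$$
For $p$ and its derivatives, $r=O(H)$. The uniform bound on the $e_j$ therefore gives $|\mu|\sqrt r=O(1)$.

*The mean.* The function $\mu\mapsto Ep(\mu+\sigma Z)$ is odd. By (13), its third derivative is $O(H^{3/2}\|p\|_\phi)=O(H^{5/3})$ over the relevant range. Combining its Taylor expansion with (3), we get
$$E[\psi(R)\mid X]=\mu\sum_mF_m(1-t)^m-\mu\sum_{m\ge AH}(F_m-\Pi_m)(1-t)^m+O(H^{5/3}|\mu|^3).$$
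By Lemma 3(b), the first sum is $1/t+o(c)$ uniformly. Since $|F_m|=O(H^{1/6})$ by Lemma 3(c), the second sum is $o(c)$ when $A$ is large enough. Hölder's inequality and $q^2\log^2(1/c)\le c$ now give
$$E[V\Delta\psi(R)]=\Gamma+o(cq^2)+O(H^{5/3}q^4)=\Gamma+o(cq^2).$$
By the first inequality in (2), $|\Gamma|\ge(1+o(1))cL_b$.

*The fluctuation.* By (4) and $\|u\|_2^2\le4L_b$,
$$E[V\Delta\psi_T(R)]^2\le\varsigma^2:=4SL_b\sqrt{\pi H}.$$
By (13), $E[V\Delta p(R)]^2=O(SL_bH^{1/3})=o(\varsigma^2)$. The centered sum of the polynomial terms is therefore $o_p(\sqrt n\,\varsigma)$.

Moreover, $|V\Delta\psi_T|\le S|\Delta|T=O(S)$, which is $o(\sqrt n\,\varsigma)$ because $nq^2/S\to\infty$. By the Lindeberg theorem, every limit law of the centered statistic divided by $\sqrt n\,\varsigma$ is centered normal with variance at most one. Finally, $L_b\ge q^2$ gives
$$\liminf\frac{\sqrt n\,|\Gamma|}\varsigma\ge\frac\zeta{2(1+\epsilon)^{1/4}} .$$
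Letting $\epsilon\to0$ yields $\limsup\mathcal R_n^\circ\le\Phi(-\zeta/2)$.

### 8.4 Known variance

For the lower bound, repeat Section 8.2 with the single node $t_0=1$ and $\lambda_0=1$. Then $\sigma\equiv1$ and $\Omega=D=\sum_m\rho_mw_m^2=1$, so $\limsup n\chi\le(1+\epsilon)^2\zeta^2/4$.

For the upper bound, use the TCV summand $\xi=Vu(d+Z)$. It satisfies
$$E\xi=\Gamma,\qquad E\xi^2\le(4+o(1))SL_b,\qquad E|\xi|^3=O(S^2L_b).$$
Since $S/(nL_b)\to0$, Lyapunov's theorem completes the argument as in Section 8.3. ∎

## 9 Proofs of Propositions 1 and 2 and Corollary 1

**Proof of Proposition 1.** Let $G_+$ give equal mass to two types on $\{-1,0,1\}$. The first has $P(Y=\pm1)=(1/4\pm q)/2$, and the second has $P(Y=\pm1)=(1\mp q)/2$. Their means are $q$ and $-q$. Their variances are $1/4-q^2$ and $1-q^2$, both in $[1/9,1]$.

The mixture has $P(Y=\pm1)=5/16$, so $Q_+=Q_-$. Also,
$$\ell_1=\frac{2q^2}{1-q^2},\qquad\ell_2=\frac{8q^2}{1-4q^2}>4\ell_1,$$
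and both fourth moments are at most $8(16/3)^2q^4<4^4q^4$. The proof of Lemma 1 does not use normality, so the lemma gives the result. ∎

**Proof of Proposition 2.** By symmetry, the first equality in (3) holds with $\varphi(v)$ in place of $e^{-v^2/2}$. Hence
$$\bigl|\sigma E[\psi_T(R)\mid X]-a_1d\bigr|\le\frac{a_3|d|}{(\sigma T)^2}+\frac{a_3|d|^3}6 .$$
Since $\sigma T=A_nq/(\sqrt c\,|u|)$, Hölder's inequality gives
$$|E\xi-a_1\Gamma|\le8a_3M^4cq^2/A_n^2+a_3M^4q^4/3=o(cq^2).$$
As $\varphi$ is integrable, $Z$ has a bounded density, and (4) holds with a different constant. Thus $E\xi^2=O(SA_nc^{-1/2}q^2)$. The result follows from (2), Chebyshev's inequality and Condition 1. ∎

**Proof of Corollary 1.** We use the voting argument of Yang (2007). The expected fraction of wrong votes equals the error probability of one splitting. By Markov's inequality, the majority errs with at most twice that probability. ∎
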